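\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}

\begin{document}
\title{Global Convergence in an Integro-Differential Equation Model for Dynamic Cell Polarity Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
A pollen tube grows where the signaling protein ROP1 gathers into a cap on its membrane. Xiao, Brunel, Yang and Cui described this process by a nonlocal parabolic equation and estimated its feedback rates by fitting a steady state to data. This presupposes that solutions reach a steady state, but the equation does not preserve order and has no known Lyapunov functional. We prove that every nonnegative solution converges, for all rates and all membrane lengths, when the feedback exponent satisfies $1<\alpha\le2$. This range contains the value $1.2$ used for pollen tubes and the classical quadratic feedback. When two caps exist, an open and dense set of initial data leads either to the taller cap or to loss of the signal. More generally, no dependence of the recruitment rate on the total amount of bound protein can sustain an oscillation. The proof rests on a new comparison principle for the shape of a solution. As a consequence, the constrained least squares estimator is consistent for late observations without an equilibrium assumption. Convergence can fail for $\alpha>3$, and the range $2<\alpha\le3$ is left open.

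\section*{1. Introduction}

A polarized cell selects one site on its membrane and maintains it. In a pollen tube this site is marked by a cap of active ROP1, which directs growth to the tip. The cap results from three competing processes. Bound ROP1 recruits more ROP1 from a limited pool, inhibitors remove it, and diffusion spreads it along the membrane. Recruitment from a common pool also underlies models of polarity in yeast (Altschuler et al., 2008; Goryachev and Pokhilko, 2008), where quadratic feedback is a standard choice (Chiou et al., 2018).

Xiao et al.\ (2016) combined these processes in one integro-partial differential equation. They showed that it has zero, one or two positive steady states according to the sign of a discriminant, and they based their estimators on these states. Their analysis does not say whether a cap ever forms, or whether the intensity might oscillate indefinitely. Oscillation is a real possibility in this system. It is observed in pollen tubes, and Tian et al.\ (2019) obtained it in a model that couples ROP1 to calcium.

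The available theory does not settle the question. Bounded solutions of a local autonomous parabolic equation on an interval converge under Dirichlet conditions (Zelenyak, 1968; Matano, 1978), but one nonlocal term can produce complicated dynamics (Fiedler and Pol\'a\v cik, 1990). Lou and Xin (2026) found periodic solutions in a nonlocal equation whose positive steady state is unique. Lyapunov functionals are known for polarity models with special kinetics (Morita and Ogawa, 2010; Latos et al., 2018), which do not include recruitment of the form considered here. Bian et al.\ (2017) determined the asymptotic behavior for the same recruitment term with Neumann conditions and no removal. In that case the total mass is monotone and no cap persists. Linear stability of a cap leads to a nonlocal eigenvalue problem (Wei, 1999). Chi et al.\ (2026) recently classified that problem on the line for feedback through $\int u^r$ with $r>1$. Such spectral results concern only a neighborhood of a steady state.

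In this paper we prove convergence from arbitrary nonnegative initial data for $1<\alpha\le2$. Theorem 1 treats an arbitrary feedback through the total mass, and Theorem 2 describes the outcome for the ROP1 model. To our knowledge, no global convergence theorem was available for this model in the regime where caps exist.

The main step is to divide the solution by its maximum. We show that the resulting shape is eventually trapped between two steady shapes, which are determined by the extreme values of a single scalar. Mass balance then forces these two values to coincide. Comparing slopes at equal heights goes back to Kolmogorov et al.\ (1937), and the last step is in the spirit of the small-gain theorem of Angeli and Sontag (2003). The new ingredients are the shape comparison (Proposition 1) and an inequality between steady shapes that holds on every interval (Lemma 4).

Section 2 recalls the model. Section 3 contains the comparison principle and the convergence theorems. Section 4 gives the consequences for estimation, and Section 5 discusses what remains open. The longer proofs are collected in the Appendix.

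\section*{2. The Integro-Differential Equation Model of Cell Polarity}

Let $R(x,t)$ be the ROP1 intensity at $x\in[-L_0,L_0]$. The model of Xiao et al.\ (2016) is
\begin{equation}\label{eq:R}
R_t=DR_{xx}-k_{nf}R+k_{pf}R^\alpha\Big(1-\frac1{R_{tot}}\int_{-L_0}^{L_0}R\,dx\Big),\qquad R(\pm L_0,t)=0,
\end{equation}
where $\alpha>1$ and all constants are positive and finite. Put $\mu=\sqrt{k_{nf}/D}$, $L=\mu L_0$ and $u(x,t)=R(x/\mu,t/k_{nf})$. Then
\begin{equation}\label{eq:u}
u_t=u_{xx}-u+a(M)u^\alpha,\qquad u(\pm L,t)=0,\qquad M=\int_{-L}^Lu\,dx,
\end{equation}
with
\begin{equation}\label{eq:a}
a(M)=k(1-M/M_{tot}),\qquad k=k_{pf}/k_{nf},\qquad M_{tot}=\mu R_{tot}.
\end{equation}
We study \eqref{eq:u} for any locally Lipschitz function $a:[0,\infty)\to\mathbb R$. Throughout,
\[
q=\alpha-1,\qquad \gamma=\frac2{\alpha+1},\qquad \theta=1-\gamma,\qquad b(M)=a(M)M^q .
\]

Let $\X$ be the space of continuous functions vanishing at both ends of the interval, with the supremum norm, and let $\X_+$ be its nonnegative cone. All solutions have initial data in $\X_+$. By standard parabolic theory, \eqref{eq:u} generates a local semiflow on $\X_+$, and its solutions are classical for $t>0$. A bounded solution is global, and its orbit for $t\ge1$ is precompact in $C^1[-L,L]$. The zero state is asymptotically stable because $\alpha>1$.

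Let $\sigma_0$ be the unique positive solution of $\sigma''-\sigma+\sigma^\alpha=0$ with $\sigma(\pm L)=0$. The positive steady states of \eqref{eq:u} are the multiples $\lambda\sigma_0$ with $a(M)\lambda^q=1$, that is,
\begin{equation}\label{eq:steady}
b(M)=\|\sigma_0\|_1^q,\qquad M=\lambda\|\sigma_0\|_1 .
\end{equation}
For the feedback \eqref{eq:a}, the function $b$ increases up to $M_c=qM_{tot}/\alpha$ and then decreases. So \eqref{eq:steady} has no root, one root, or two roots $M_1<M_c<M_2$, according as the discriminant of Xiao et al.\ (2016),
\[
\Lambda=\frac{k_{nf}}{k_{pf}}-\frac1\alpha\Big(\frac{\alpha-1}{\alpha}\,\frac{\mu R_{tot}}{\|\sigma_0\|_1}\Big)^{\alpha-1},
\]
is positive, zero or negative. In the original variables the caps are $R_{\lambda,\mu}(x)=\lambda\sigma_0(\mu x)$.

Integrating \eqref{eq:u} gives the mass balance
\begin{equation}\label{eq:mass}
\frac{\dot M}{M}=b(M)N[u]-f[u]-1,\qquad N[u]=\frac{\int u^\alpha}{(\int u)^\alpha},\qquad f[u]=\frac{u_x(-L)-u_x(L)}{\int u}.
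\end{equation}
The quantity $N$ measures concentration and $f$ measures loss through the boundary. Neither changes when $u$ is multiplied by a constant. We use \eqref{eq:mass} to regard $\dot M$ as a continuous function of $u\in C^1$.

\begin{lemma}
If $1<\alpha<3$, every solution of \eqref{eq:R} is global and bounded.
\end{lemma}

\section*{3. Convergence Analysis}

We call a nonempty compact set $\K\subset\X_+\setminus\{0\}$ \emph{backward invariant} if each of its points is the value at $t=0$ of a solution of \eqref{eq:u} that lies in $\K$ for all $t\le0$. The main example is the $\omega$-limit set of a bounded solution that does not tend to zero. We first bound the shapes that occur in such a set, and then show that in an $\omega$-limit set only one shape occurs.

\subsection*{3.1 Comparison of Shapes}

\begin{lemma}
Every element $u$ of a backward invariant set is even and satisfies $u_x<0$ on $(0,L]$ and $u_{xx}(0)<0$.
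\end{lemma}

This is a form of asymptotic symmetry (Hess and Pol\'a\v cik, 1994). On $\K$ we can therefore define
\[
U=\frac{u}{u(0)},\qquad y=a(M)u(0)^q,\qquad \kappa=-U_{xx}(0)>0.
\]
We call $U$ the shape of $u$. The number $y$ is the recruitment rate per molecule at the apex. Along a solution in $\K$,
\begin{equation}\label{eq:shape}
U_t=U_{xx}+\kappa U-yH(U),\qquad H(v)=v-v^\alpha .
\end{equation}
Also $b(M)=y(\int U)^q$.

We next describe the stationary solutions of \eqref{eq:shape}. Put
\[
\rho(v)=\gamma\,\frac{vH(v)}{1-v^2}=\gamma\,\frac{1-v^q}{v^{-2}-1}.
\]
Writing $v=e^{-s}$ shows that $\rho$ increases from $\rho(0)=0$ to $\rho(1)=\theta$. For $\eta\ge0$ and $c>0$, let $\Phi(r;\eta,c)$ solve
\begin{equation}\label{eq:Phi}
\Phi_{rr}+(c+\theta\eta)\Phi-\eta H(\Phi)=0,\qquad \Phi(0)=0,\quad \Phi_r(0)=\sqrt c .
\end{equation}
Then $\Phi_r^2=G(\Phi;\eta,c)$, where
\[
G(v;\eta,c)=c(1-v^2)+\gamma\eta\,vH(v)=(1-v^2)\big(c+\eta\rho(v)\big).
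\]
Thus $\Phi$ reaches the height $v\in(0,1]$ at
\[
r=T(v;\eta,c)=\int_0^vG(s;\eta,c)^{-1/2}\,ds ,
\]
and it reaches the height $1$ with zero slope. We use $\Phi$ only up to that point. It is smooth in $(r,c)$ where $0<\Phi<1$.

The function $T$ is continuous and decreases strictly from $\infty$ to $0$ as $c$ increases. Hence $T(v;\eta,c)=r$ has a unique solution $c=\C(r,v;\eta)$ for each $r>0$ and $0<v\le1$. The function $\C$ is continuous and strictly increasing in $v$. Since $0\le\rho\le\theta$,
\begin{equation}\label{eq:Cbounds}
\Big(\frac{\arcsin v}{r}\Big)^2-\theta\eta\ \le\ \C(r,v;\eta)\ \le\ \Big(\frac{\arcsin v}{r}\Big)^2 .
\end{equation}
The stationary shape on $[-L,L]$ with $y=\eta$ is
\[
W_\eta(x)=\Phi\big(L-|x|;\eta,C(\eta)\big),\qquad C(\eta)=\C(L,1;\eta),
\]
and it satisfies
\begin{equation}\label{eq:W}
W_\eta''-\big(\gamma\eta-C(\eta)\big)W_\eta+\eta W_\eta^\alpha=0 .
\end{equation}
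Since $C$ is positive and decreasing, exactly one $\eta$ has $\gamma\eta-C(\eta)=1$. For this value $\sigma_0=\eta^{1/q}W_\eta$. We write
\[
m(\eta)=\int_{-L}^LW_\eta\,dx,\qquad B(\eta)=\eta\,m(\eta)^q,\qquad N(\eta)=N[W_\eta],\qquad f(\eta)=f[W_\eta].
\]

\begin{lemma}
Let $1<\alpha\le3$ and $J=\partial_c\Phi$. For $0<r<T(1;\eta,c)$,
\[
J>0,\qquad \partial_r\Big(\frac{\Phi}{J}\Big)>0,\qquad \partial_r\Big(\frac{H(\Phi)}{J}\Big)<0 .
\]
\end{lemma}

The last two inequalities control the terms $\kappa U$ and $yH(U)$ in \eqref{eq:shape}, respectively. They lead to the following comparison principle.

\begin{proposition}
Let $1<\alpha\le3$, and let $\K$ be backward invariant with $a(M)>0$ on $\K$. Put $\eta_1=\min_\K y$ and $\eta_2=\max_\K y$. For every $u\in\K$, the ratio $U/W_{\eta_1}$ is nonincreasing on $[0,L)$ and the ratio $U/W_{\eta_2}$ is nondecreasing on $[0,L)$. Consequently,
\begin{equation}\label{eq:sandwich}
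W_{\eta_2}\le U\le W_{\eta_1},\qquad N(\eta_1)\le N[u]\le N(\eta_2),\qquad f(\eta_2)\le f[u]\le f(\eta_1).
\end{equation}
\end{proposition}

Lemmas 1--3 and Proposition 1 are proved in the Appendix.

\subsection*{3.2 Convergence under an Arbitrary Feedback}

The next lemma says that strong recruitment acting on a broad shape gains mass faster than weak recruitment acting on a narrow one. It is the only step that needs $\alpha\le2$. Its proof is in the Appendix.

\begin{lemma}
Let $1<\alpha\le2$ and $0<L<\infty$. If $0<\eta_1<\eta_2$, then
\[
B(\eta_2)N(\eta_1)-f(\eta_1)\ >\ B(\eta_1)N(\eta_2)-f(\eta_2).
\]
\end{lemma}

\begin{proposition}
Let $1<\alpha\le2$, and let $\K$ be backward invariant with $a(M)>0$ on $\K$. Suppose that $\dot M\le0$ at some point where $b(M)$ attains its maximum over $\K$, and that $\dot M\ge0$ at some point where it attains its minimum. Then $\K$ consists of steady states.
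\end{proposition}

\begin{proof}
Let $\eta_1,\eta_2$ be as in Proposition 1. Evaluate $b=y(\int U)^q$ at points where $y=\eta_2$ and where $y=\eta_1$. By \eqref{eq:sandwich},
\[
\max_\K b\ge B(\eta_2),\qquad 0<\min_\K b\le B(\eta_1).
\]
Now apply \eqref{eq:mass} and \eqref{eq:sandwich} at the two points in the hypothesis. This gives
\[
B(\eta_2)N(\eta_1)-f(\eta_1)\ \le\ 1\ \le\ B(\eta_1)N(\eta_2)-f(\eta_2).
\]
By Lemma 4, $\eta_1=\eta_2=\eta$. Hence $y=\eta$ and $U=W_\eta$ on all of $\K$, and $B(\eta)N(\eta)-f(\eta)=1$. Integrating \eqref{eq:W} gives
\begin{equation}\label{eq:BN}
B(\eta)N(\eta)-f(\eta)=\gamma\eta-C(\eta).
\end{equation}
So $U''-U+yU^\alpha=0$, which says that $u$ is a steady state.
\end{proof}

\begin{theorem}
Let $1<\alpha\le2$ and $0<L<\infty$, and let $a$ be any locally Lipschitz function. The $\omega$-limit set of every bounded solution of \eqref{eq:u} consists of steady states. In particular, every time-periodic solution is stationary. If the roots of \eqref{eq:steady} contain no interval of positive length, then every bounded solution converges in $C^1[-L,L]$ to a single steady state.
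\end{theorem}

\begin{proof}
The $\omega$-limit set $\Omega$ is compact and connected, and each of its points lies on a solution that stays in $\Omega$ for all $t\in\mathbb R$. If $0\in\Omega$, the solution tends to zero. Otherwise $\Omega$ is backward invariant.

We claim that each nonempty level set $\Omega\cap\{M=M_0\}$ contains a point with $\dot M\le0$ and a point with $\dot M\ge0$. Suppose that $\dot M>0$ on the whole level set. By compactness in $C^1$, the original solution then has $\dot M(t)>0$ at every sufficiently late time at which $M(t)=M_0$. So $M(t)-M_0$ eventually has one sign, and $\Omega$ lies in $\{M\ge M_0\}$ or in $\{M\le M_0\}$. But a solution in $\Omega$ through a point of the level set crosses it, which is a contradiction. The case $\dot M<0$ is excluded in the same way.

If $a(M_0)\le0$, then $\dot M<0$ whenever $M=M_0$. The claim therefore shows that $a(M)>0$ on $\Omega$. Since $b$ is constant on level sets, the claim also gives the hypothesis of Proposition 2. Hence $\Omega$ is a connected set of steady states $\lambda\sigma_0$, and the last assertion follows.
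\end{proof}

\subsection*{3.3 Long-Time Behavior of the ROP1 Model}

\begin{theorem}
Let $1<\alpha\le2$, and let $D,k_{nf},k_{pf},R_{tot},L_0$ be any positive numbers. Every solution of \eqref{eq:R} with initial value in $\X_+$ exists for all time and converges in $C^1[-L_0,L_0]$ to a steady state.
\begin{enumerate}
\item If $\Lambda>0$, the limit is $0$.
\item If $\Lambda=0$, the limit is $0$ or the unique cap.
\item If $\Lambda<0$, let $R_{\lambda_1,\mu}$ and $R_{\lambda_2,\mu}$ be the two caps, with $\lambda_1<\lambda_2$. The states $0$ and $R_{\lambda_2,\mu}$ are asymptotically stable, and the union of their basins is open and dense in $\X_+$. All remaining solutions converge to $R_{\lambda_1,\mu}$, which is unstable.
\end{enumerate}
\end{theorem}

Some restriction on $\alpha$ is necessary, even though the pool of ROP1 is finite.

\begin{proposition}
Let $\alpha>3$ and fix $D,k_{nf},R_{tot},L_0$. For every sufficiently large $k_{pf}$, equation \eqref{eq:R} has a solution that blows up in finite time.
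\end{proposition}

Both results are proved in the Appendix. Proposition 3 uses the method of Friedman and McLeod (1985), which Hu and Yin (1995) and Kavallaris and Suzuki (2017) applied to other nonlocal equations.

\begin{remark}
The exponent $2$ is the natural limit of Lemma 4. For the corresponding shapes on the whole line, $f=0$ and $B/N$ is proportional to $\eta^{2-\alpha}$ by scaling. There the inequality becomes an equality at $\alpha=2$ and is reversed for $\alpha>2$.
\end{remark}

\section*{4. Parameter Estimation}

Xiao et al.\ (2016) fit $R_{\lambda,\mu}$ to intensities that are assumed to be measured at equilibrium. The function $\sigma_0$ depends on $\mu$ through $L=\mu L_0$. The fraction of ROP1 on the membrane is $p=\lambda\|\sigma_0\|_1/(\mu R_{tot})$. Their constraint is $0<p<1$, and the rates are recovered from
\begin{equation}\label{eq:rates}
k_{nf}=D\mu^2,\qquad k_{pf}=\frac{D\mu^2}{\lambda^{q}(1-p)} .
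\end{equation}
Theorem 2 removes the equilibrium assumption.

\begin{corollary}
Let $1<\alpha\le2$, and let $R$ be a solution of \eqref{eq:R} that does not tend to zero. Suppose that we observe $Y_j=R(X_j,t_n)+\epsilon_j$ for $j=1,\dots,n$, where $t_n\to\infty$. Assume that the $X_j$ are i.i.d.\ with a positive density on $(-L_0,L_0)$, and that the $\epsilon_j$ are i.i.d., independent of the $X_j$, with mean zero and finite variance. Let $(\hat\mu,\hat\lambda)$ minimize $\sum_j(Y_j-R_{\lambda,\mu}(X_j))^2$ over a compact subset of $\{\mu>0,\ 0<p<1\}$ that contains the parameters of the limit of $R$. Then the estimates given by \eqref{eq:rates} converge almost surely to $k_{nf}$ and $k_{pf}$.
\end{corollary}

The proof is in the Appendix.

\begin{remark}
When $\Lambda<0$, Xiao et al.\ (2016) select the cap that is closer to the data. By Theorem 2, outside a nowhere dense set of initial data, a tube that keeps its signal approaches the taller cap. The constraint can then be narrowed to $(\alpha-1)/\alpha<p<1$. Their method of moments estimates for Arabidopsis are $\hat k_{nf}=0.1942$, $\hat k_{pf}=0.2987$ and $\hat\lambda=0.6477$, with $\alpha=1.2$. By \eqref{eq:rates} these give $p\approx0.29$, which exceeds the threshold $1/6$.
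\end{remark}

\section*{5. Discussion}

For $1<\alpha\le2$, the ROP1 model has only two outcomes: the signal disappears, or it settles into one stationary cap at the center. This holds however many peaks the initial distribution has. Theorem 1 shows that the absence of oscillation does not depend on the linear form of pool depletion, or even on the monotonicity of the feedback. For these exponents, an oscillating model needs a further ingredient, such as a delay or the calcium variable of Tian et al.\ (2019).

We have not settled the range $2<\alpha\le3$. Proposition 1 remains valid there, but Remark 1 indicates that a different final step is needed. Closed membranes and two-dimensional membranes are also not covered, since the comparison curves use the one-dimensional Dirichlet problem.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Lemma 1}

We have $\dot M<0$ whenever $M\ge M_{tot}$, so $M\le M^*=\max\{M(0),M_{tot}\}$. Let $h>0$ be the maximum of $u$ over a compact time interval $[0,t_1]$ of existence, and put $\tau=1/(2kh^q)$. Apply the variation of constants formula on $[\max\{0,t-\tau\},t]$. Since $a\le k$ and the heat kernel at time $\tau$ is at most $(4\pi\tau)^{-1/2}$,
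\[
h\le\max\big\{\|u(\cdot,0)\|_\infty,\ M^*(4\pi\tau)^{-1/2}\big\}+k\tau h^\alpha .
\]
The last term equals $h/2$, and $\tau^{-1/2}=\sqrt{2k}\,h^{q/2}$. Since $q<2$, this bounds $h$ independently of $t_1$. \qed

\subsection{Proof of Lemma 2}

Each $u\in\K$ is the value at a positive time of a nonzero solution. So $u>0$ in $(-L,L)$ and $u_x(\pm L)\ne0$. The coefficient $a(M(t))$ is locally Lipschitz in $t$ and independent of $x$. By parabolic regularity, all derivatives $\partial_x^ju$ and $\partial_x^ju_t$ are continuous in the interior along solutions in $\K$. Moreover, $\K$ is compact in $C^1[-L,L]$ and in $C^j_{loc}(-L,L)$ for every $j$.

Let $\mathcal S$ be the set of $s\in(0,L)$ such that
\[
w_s(x)=u(2s-x)-u(x)\ge0\quad\text{for all }x\in[s,L]\text{ and }u\in\K.
\]
It is closed in $(0,L)$. It contains all $s$ near $L$, because $u_x<0$ near $L$ uniformly on $\K$.

Let $s\in\mathcal S$. Along a backward orbit, $w_s$ solves a linear parabolic equation with bounded coefficients, and $w_s(L)>0$. The strong maximum principle and Hopf's lemma give $w_s>0$ on $(s,L]$ and $u_x(s)<0$. Thus
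\[
\frac{w_s(x)}{x-s}=-\int_{-1}^1u_x\big(s+\tau(x-s)\big)\,d\tau
\]
is positive on the compact set $\K\times[s,L]$. It is continuous in $(u,s,x)$, so $\mathcal S$ is open.

Hence $\mathcal S=(0,L)$. This gives $u_x<0$ on $(0,L]$ and $u(-x)\ge u(x)$ for $x\ge0$. The same argument for the reflected set shows that $u$ is even. Hopf's lemma applied to $u_x$ at $x=0$ gives $u_{xx}(0)<0$. \qed

\subsection{Proof of Lemma 3}

Differentiating $T(\Phi;\eta,c)=r$ in $c$ gives $J=-T_c\sqrt G>0$. Differentiating \eqref{eq:Phi} in $c$ gives
\[
J_{rr}+\big(c+\theta\eta-\eta H'(\Phi)\big)J=-\Phi,\qquad J(0)=0,\quad J_r(0)=\frac1{2\sqrt c}.
\]
Since $H(v)-vH'(v)=qv^\alpha$,
\[
(\Phi J_r-J\Phi_r)_r=-\Phi^2-q\eta\,\Phi^\alpha J<0 .
\]
The expression in parentheses vanishes at $r=0$. Hence $\partial_r(J/\Phi)<0$, which is the second assertion. Since $J/\Phi\to1/(2c)$ as $r\to0$, we also have $J<\Phi/(2c)$.

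Write $v=\Phi$. Differentiating $\Phi_r^2=G$ in $c$ gives $2\Phi_rJ_r=G_vJ+1-v^2$. Therefore
\begin{align*}
2\Phi_r\,\partial_r\log\frac{J}{H(\Phi)}
&=G_v-2G\frac{H'}{H}+\frac{1-v^2}{J}
\ >\ G_v-2G\frac{H'}{H}+\frac{2c(1-v^2)}{v}\\
&=\gamma\eta q\,v^\alpha+2cv\Big(\frac{q(v^{-2}-1)}{v^{-q}-1}-1\Big).
\end{align*}
For $0<q\le2$ we have $(v^{-q}-1)/q\le(v^{-2}-1)/2$. So the right side is positive, which proves the third assertion. \qed

\subsection{Proof of Proposition 1}

We compare $U$ with the curves $x\mapsto\Phi(\ell-x;\eta,c)$, which vanish at a point $\ell\ne L$. Consider the connected parameter sets
\[
\mathcal P_+=\{(\eta,\ell):\eta>\eta_2,\ 0<\ell<L\},\qquad
\mathcal P_-=\{(\eta,\ell):0\le\eta<\eta_1,\ \ell>L\}.
\]
Upper signs below refer to $\mathcal P_+$ and lower signs to $\mathcal P_-$. Put $I=[0,\min\{\ell,L\})$. For $u\in\K$ and $x\in I$, define
\[
c(x)=\C\big(\ell-x,U(x);\eta\big),\qquad E(x)=\frac{U_x^2}{1-U^2}-\eta\rho(U).
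\]
Thus $c(x)$ labels the curve through the point $(x,U(x))$. The value $c(0)=c_0=\C(\ell,1;\eta)$ does not depend on $u$. By Lemma 2 and the compactness shown in its proof, $E$ extends continuously to $\K\times[0,L]$, with $E(0)=\kappa-\theta\eta$.

We have $U=\Phi(\ell-x;\eta,c(x))$ and $U_x=-\sqrt{G(U;\eta,E)}$. Differentiating the first identity gives, for $x>0$,
\begin{equation}\label{eq:cx}
Jc_x=U_x+\Phi_r=\sqrt{G(U;\eta,c)}-\sqrt{G(U;\eta,E)} .
\end{equation}
So $c_x$ has the sign of $c-E$. We claim that for all $(\eta,\ell)\in\mathcal P_\pm$,
\begin{equation}\label{eq:claim}
\pm(c-E)>0\quad\text{on }\K\times I.
\end{equation}
We show that the parameters satisfying \eqref{eq:claim} form a nonempty, open and closed subset of $\mathcal P_\pm$.

\paragraph{Step 1: The subset is nonempty and open.}
In $\mathcal P_+$, fix $\eta$ and let $\ell\to0$. By \eqref{eq:Cbounds}, $c\to\infty$ uniformly on $\K\times I$, while $E$ is bounded. In $\mathcal P_-$, take $\eta=0$ and let $\ell\to\infty$. Then $c\to0$ uniformly, while $E$ has a positive minimum by Lemma 2. So both subsets are nonempty.

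In $\mathcal P_+$, the bounds \eqref{eq:Cbounds} give $c\to\infty$ as $x\uparrow\ell$. In $\mathcal P_-$, they give $c\to0$ as $x\uparrow L$, while $E\to U_x(L)^2>0$. These limits are uniform on $\K$ and locally uniform in $(\eta,\ell)$. Hence \eqref{eq:claim} always holds near the right end of $I$. Openness follows by continuity on the remaining compact set.

To prove closedness, assume that $\pm(c-E)\ge0$ on $\K\times I$ for some $(\eta,\ell)\in\mathcal P_\pm$. We must exclude equality. By \eqref{eq:cx}, $\pm c_x\ge0$. Put $W(x)=\Phi(\ell-|x|;\eta,c_0)$. Since $\C$ increases in $v$, we obtain
\begin{equation}\label{eq:weak}
\pm\big(c(x)-c_0\big)\ge0,\qquad \pm\big(c_0-E(0)\big)\ge0,\qquad \pm(U-W)\ge0\quad\text{on }\K\times I .
\end{equation}
Suppose that $c=E$ at some $(u,x_1)$, and take a backward orbit in $\K$ that ends at $u$ at time $0$.

\paragraph{Step 2: There is no contact at the apex.}
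Suppose that $x_1=0$, and put $\kappa_0=c_0+\theta\eta$. Then $\kappa(0)=\kappa_0$, and $\pm(\kappa_0-\kappa(t))\ge0$ for $t\le0$. So $\pm\dot\kappa(0)\ge0$. Differentiating \eqref{eq:shape} and \eqref{eq:Phi} twice in space at the apex gives
\[
U_{xxxx}(0)=\kappa^2+qy\kappa-\dot\kappa,\qquad W''''(0)=\kappa_0^2+q\eta\kappa_0 .
\]
At time $0$, the even functions $U$ and $W$ agree to third order at $x=0$, and
\[
\pm(U-W)_{xxxx}(0)=\pm q\kappa_0(y-\eta)\mp\dot\kappa<0 .
\]
This contradicts the last inequality in \eqref{eq:weak}.

\paragraph{Step 3: There is no interior contact.}
Suppose that $x_1>0$. Substituting $U=\Phi(\ell-x;\eta,c(x,t))$ into \eqref{eq:shape} and using \eqref{eq:Phi} gives
\[
c_t=c_{xx}-\frac{2J_r}{J}c_x+\frac{J_c}{J}c_x^2+\big(E(0)-c\big)\frac{\Phi}{J}+(\eta-y)\frac{H(\Phi)}{J}.
\]
The function $\pm c_x$ is nonnegative for $t\le0$ and vanishes at $(x_1,0)$. At that point, therefore,
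\[
c_x=c_{xx}=0,\qquad \pm c_{xxx}\ge0,\qquad \pm c_{xt}\le0 .
\]
Differentiate the equation for $c$ in $x$, and recall that $r=\ell-x$. At $(x_1,0)$ we get
\[
c_{xt}-c_{xxx}=\big(c-E(0)\big)\,\partial_r\Big(\frac{\Phi}{J}\Big)-(\eta-y)\,\partial_r\Big(\frac{H(\Phi)}{J}\Big).
\]
After multiplication by $\pm1$, the left side is nonpositive. The right side is then positive, by \eqref{eq:weak}, Lemma 3 and $\pm(\eta-y)>0$. This contradiction proves closedness, and hence \eqref{eq:claim}.

\paragraph{Step 4: Monotonicity of the ratios.}
By Lemma 3, $\partial_c(\Phi_r/\Phi)=\partial_r(J/\Phi)<0$. For $x\in I\setminus\{0\}$ this applies at $r=\ell-x$ to all values of $c$ between $c_0$ and $c(x)$. Indeed, $r<T(1;\eta,c)$ holds at both of these values, and $T$ is monotone in $c$. By \eqref{eq:cx} and \eqref{eq:weak},
\[
\pm\Big(\frac{U_x}{U}-\frac{W'}{W}\Big)
=\pm\frac{Jc_x}{U}\pm\Big(\frac{\Phi_r}{\Phi}(r;\eta,c_0)-\frac{\Phi_r}{\Phi}(r;\eta,c(x))\Big)>0 .
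\]
Let $(\eta,\ell)\to(\eta_2,L)$ in $\mathcal P_+$ and $(\eta,\ell)\to(\eta_1,L)$ in $\mathcal P_-$. This proves the monotonicity of both ratios. They equal $1$ at $x=0$, so $W_{\eta_2}\le U\le W_{\eta_1}$.

Finally, let $(V_1,V_2)$ be the pair $(W_{\eta_1},U)$ or $(U,W_{\eta_2})$, with each function rescaled to have integral one. Then $V_2/V_1$ is nonincreasing on $[0,L)$. So there is $x_0\in(0,L)$ with $V_2\ge V_1$ for $|x|<x_0$ and $V_2\le V_1$ for $|x|>x_0$. The second inequality gives $f[V_2]\le f[V_1]$. By convexity, and because $V_1$ decreases in $|x|$,
\[
N[V_2]-N[V_1]\ge\alpha\int V_1^q(V_2-V_1)=\alpha\int\big(V_1^q-V_1(x_0)^q\big)(V_2-V_1)\ge0 .
\]
This proves \eqref{eq:sandwich}. \qed

\subsection{Proof of Lemma 4}

Write $W=W_\eta$, and let primes denote derivatives in $\eta$. For continuous $g$,
\begin{equation}\label{eq:quad}
\int_{-L}^Lg(W)\,dx=2\int_0^1\frac{g(v)\,dv}{\sqrt{(1-v^2)(C+\eta\rho(v))}} .
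\end{equation}
The case $g=1$ defines $C(\eta)$, which is therefore smooth. Put $h=1/(C+\eta\rho(W))$, and let $\langle\cdot\rangle$ be the average over $[-L,L]$ with weight $h$. The derivative of \eqref{eq:quad} is $-\frac12\int g(W)(C'+\rho(W))h\,dx$, and
\[
\eta\big(C'+\rho(W)\big)h=1-(C-\eta C')h .
\]
Taking $g=1$ gives $-C'=\langle\rho(W)\rangle$ and $C-\eta C'=2L/\int h$. Taking $g(v)=v$ then gives
\[
\frac{2\eta m'}{m}=\zeta-1,\qquad \zeta=\frac{2L\langle W\rangle}{m}.
\]
The weight $h$ is a decreasing function of $W$, so Chebyshev's integral inequality gives $0<\zeta\le1$. In particular, $m$ is nonincreasing.

Put $P=\eta m^{2q}$. Since $q\le1$, we have $\rho(v)\le\gamma v^2/(1+v)<\gamma v$ for $0<v\le1$. Hence
\begin{equation}\label{eq:deriv}
P'=m^{2q}(1-q+q\zeta)\ge m^{2q}\zeta>0,\qquad -C'<\gamma\zeta\,\frac{m}{2L}.
\end{equation}
It follows that $B=\sqrt{\eta P}$ is increasing. By \eqref{eq:quad}, $m\le2/\sqrt C$, and so $f=2\sqrt C/m\ge C$. The identity \eqref{eq:BN}, which holds for every $\eta$, now gives $BN\ge\gamma\eta$. Equivalently, $N\ge\gamma m^{-q}$.

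Use subscripts for values at $\eta_1$ and $\eta_2$. By \eqref{eq:BN} and the last bound,
\begin{align*}
(B_2N_1-f_1)-(B_1N_2-f_2)
&=(B_2-B_1)(N_1+N_2)-\gamma(\eta_2-\eta_1)+C_2-C_1\\
&\ge\gamma\big(B_2m_1^{-q}-B_1m_2^{-q}\big)+C_2-C_1\\
&=\int_{\eta_1}^{\eta_2}\Big(\frac{\gamma P'}{(m_1m_2)^q}+C'\Big)\,d\eta .
\end{align*}
For $\eta\in[\eta_1,\eta_2]$ we have $m_2\le m\le m_1\le2L$. So \eqref{eq:deriv} gives
\[
\frac{\gamma P'}{(m_1m_2)^q}\ge\gamma\zeta\Big(\frac m{2L}\Big)^q\ge\gamma\zeta\,\frac m{2L}>-C' ,
\]
and the integral is positive. \qed

\subsection{Proof of Theorem 2}

Convergence and parts 1 and 2 follow from Lemma 1 and Theorem 1, since \eqref{eq:steady} has at most two roots. Suppose that $\Lambda<0$, and write $u_i=\lambda_i\sigma_0$.

\paragraph{Step 1: The taller cap is asymptotically stable.}
Suppose that $u_2$ is not Lyapunov stable. Then there is an arbitrarily small $\delta>0$ and a sequence of solutions whose initial values tend to $u_2$ and which first reach distance $\delta$ from $u_2$ at times $t_n$. Take $\delta$ so small that $M_c<M<M_{tot}$ on the closed ball of radius $\delta$ about $u_2$. By continuous dependence, $t_n\to\infty$.

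After a time shift, a subsequence converges to a solution $v$ on $(-\infty,0]$ that stays in the ball and has $\|v(\cdot,0)-u_2\|_\infty=\delta$. The closure $\K$ of its orbit is backward invariant. Backward invariance implies that $\dot M\le0$ where $M$ is smallest on $\K$, and that $\dot M\ge0$ where $M$ is largest. Since $b$ decreases for $M>M_c$, Proposition 2 applies. So $v(\cdot,0)$ is a steady state. This is impossible, because $u_2$ is the only steady state in the ball.

Thus $u_2$ is stable. It is isolated and all solutions converge, so it is asymptotically stable. The basins of $0$ and $u_2$ are therefore open, and their complement is the basin of $u_1$.

\paragraph{Step 2: The lower cap has a positive eigenvalue.}
We use the usual rank-one reduction (see Wei, 1999). Put $\mathcal L=\partial_x^2-1+\alpha\sigma_0^q$, with Dirichlet conditions. The linearization at $u_1$ is $\phi\mapsto\mathcal L\phi+a'u_1^\alpha\int\phi$, where $a'<0$ is constant.

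Since $\mathcal Lu_1=q\,a(M_1)u_1^\alpha>0$, the largest eigenvalue $z_0$ of $\mathcal L$ is positive. The second eigenfunction $\psi$ is odd, and we take it positive on $(0,L)$. The function $w=-\sigma_0'$ is positive on $(0,L]$ and solves the differential equation $\mathcal Lw=0$. Hence the second eigenvalue $z_1$ satisfies $z_1\int_0^L\psi w=\psi'(L)w(L)<0$. Therefore
\[
\chi(z)=1-a'\int(z-\mathcal L)^{-1}u_1^\alpha\,dx
\]
is continuous on $[0,z_0)$. We have $\chi(0)=1+a'M_1/(q\,a(M_1))>0$, because $b'(M_1)>0$. The first eigenfunction is positive, so $\chi(z)\to-\infty$ as $z\uparrow z_0$. Thus $\chi$ has a root $z>0$, and $(z-\mathcal L)^{-1}u_1^\alpha$ is an eigenfunction of the linearization with eigenvalue $z$.

\paragraph{Step 3: The basin of the lower cap is nowhere dense.}
Extend the equation to $\X$ by writing $|u|^qu$ for $u^\alpha$. Its time-$t$ maps $S_t$ are $C^1$. The compact operator $A=S_1'(u_1)$ has the eigenvalue $e^z>1$. Choose $1<\beta_1<\beta_2<e^z$ so that no spectral value has modulus in $[\beta_1,\beta_2]$. Let $\Pi$ be the spectral projection for moduli greater than $\beta_2$. In a suitable equivalent norm, $\|A\phi\|\ge\beta_2\|\phi\|$ on the range of $\Pi$, and $\|A\phi\|\le\beta_1\|\phi\|$ on its kernel.

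Consider the open cone $\mathcal U=\{\phi:\|\Pi\phi\|>\|\phi-\Pi\phi\|\}$. Since $S_1$ is $C^1$, there is a closed ball $\mathcal B$ about $u_1$ such that, if $v,w\in\mathcal B$ and $v-w\in\mathcal U$, then
\[
S_1v-S_1w\in\mathcal U,\qquad \|\Pi(S_1v-S_1w)\|\ge\beta_1\|\Pi(v-w)\| .
\]
So two points whose $S_1$-orbits stay in $\mathcal B$ cannot differ by an element of $\mathcal U$.

The basin of $u_1$ is covered by the closed sets
\[
\Sigma_n=\{v\in\X_+:S_jv\in\mathcal B\text{ for all integers }j\ge n\},\qquad n\ge1.
\]
Suppose that some $\Sigma_n$ has an interior point $v$ relative to $\X_+$. We may take $v>0$ on $(-L,L)$. We show below that $S_n'(v)$ has dense range. Hence $S_n'(v)\phi\in\mathcal U$ for some $\phi\in\X$ with compact support in $(-L,L)$. For small $s>0$ we then have $v+s\phi\in\Sigma_n$ and $S_n(v+s\phi)-S_nv\in\mathcal U$, a contradiction. By Baire's theorem the basin of $u_1$ has empty interior. It is closed by Step 1, so it is nowhere dense. In particular, $u_1$ is unstable.

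It remains to prove that the range is dense. The linearized equation has the form $\phi_t=\phi_{xx}+Q(t)\phi$, with $Q(t)$ uniformly bounded on $L^2$. Its evolution operator $\mathcal E(n,s)$ maps $L^2$ boundedly into $\X$ for $s<n$. Let $\nu\in\X^*$ annihilate the range of $\mathcal E(n,0)=S_n'(v)$. Then $\psi(s)=\mathcal E(n,s)^*\nu\in L^2$ solves $-\psi_s=\psi_{xx}+Q(s)^*\psi$, and $\psi(0)=0$. We use backward uniqueness: a solution of the Dirichlet heat equation with a perturbation uniformly bounded on $L^2$ that vanishes at some time also vanishes at all earlier times (Lions and Malgrange, 1960). In the time variable $n-s$, this gives $\psi(s)=0$ for all $s<n$. Letting $s\uparrow n$ gives $\nu=0$. \qed

\subsection{Proof of Proposition 3}

Fix $\beta\in(3,\alpha)$. For $d>0$ and $\tau\ge0$, put
\[
\psi_\tau(x)=\Big(\frac{(\beta-1)d}{2}\,(x^2+\tau^2)\Big)^{-1/(\beta-1)},
\]
so that $\psi_\tau'=-d\,x\psi_\tau^\beta$. Since $\beta>3$, we can fix $d$ so large that $\int_{-L}^L\psi_0<M_{tot}/2$. Since $\alpha>\beta$, for all large $k$ we have
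\begin{equation}\label{eq:klarge}
\tfrac k2(\alpha-\beta)v^{\alpha-1}+\beta-1\ge2d\beta v^{\beta-1}\qquad\text{for all }v\ge0 .
\end{equation}
Let $u$ be the even solution with initial value $u_0=\psi_\tau-\psi_\tau(L)$, where $\tau>0$. On $[0,L]$, the function $Z=u_x+d\,xu^\beta$ is nonpositive initially and at both ends. It satisfies
\[
Z_t-Z_{xx}-\big(\alpha au^q-1-2d\beta u^{\beta-1}\big)Z
\le-d\,xu^\beta\big[(\alpha-\beta)au^q+\beta-1-2d\beta u^{\beta-1}\big].
\]
As long as $M\le M_{tot}/2$, we have $a\ge k/2$, and the right side is nonpositive by \eqref{eq:klarge}. The maximum principle then gives $Z\le0$. Integration in $x$ gives $u\le\psi_0$, and so $M<M_{tot}/2$. By continuity, $a\ge k/2$ for as long as $u$ exists.

Thus $u$ lies above the solution of $v_t=v_{xx}-v+\frac k2v^\alpha$ with the same initial and boundary values. That solution blows up in finite time if
\[
\frac12\int\big(u_0'^{\,2}+u_0^2\big)<\frac{k}{2(\alpha+1)}\int u_0^{\alpha+1}
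\]
(Levine, 1973). As $\tau\to0$, the left side is $O(\tau^{-1-4/(\beta-1)})$. The right side is at least a positive constant times $\tau^{1-2(\alpha+1)/(\beta-1)}$. Since $\alpha>\beta$, the inequality holds for small $\tau$. \qed

\subsection{Proof of Corollary 1}

By Theorem 2, $R(\cdot,t_n)$ converges uniformly to a cap $R_{\lambda_*,\mu_*}$. The description of $\sigma_0$ in Section 3.1 shows that $(\mu,\lambda)\mapsto R_{\lambda,\mu}$ is continuous in the supremum norm. This map is also injective, because $R_{\lambda,\mu}''/R_{\lambda,\mu}=\mu^2-\mu^2\lambda^{-q}R_{\lambda,\mu}^q$ and $R_{\lambda,\mu}$ is not constant.

We now argue as in Jennrich (1969). By the uniform strong law of large numbers, the mean squared residual converges almost surely, uniformly on the compact parameter set, to
\[
\operatorname{Var}(\epsilon_1)+\mathbb E\big(R_{\lambda_*,\mu_*}(X_1)-R_{\lambda,\mu}(X_1)\big)^2 .
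\]
This limit is continuous and has the unique minimizer $(\mu_*,\lambda_*)$. Hence $(\hat\mu,\hat\lambda)\to(\mu_*,\lambda_*)$ almost surely, and the result follows from the continuity of \eqref{eq:rates}. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Altschuler, S. J., Angenent, S. B., Wang, Y. and Wu, L. F. (2008). On the spontaneous emergence of cell polarity. \emph{Nature} 454, 886--889.

Angeli, D. and Sontag, E. D. (2003). Monotone control systems. \emph{IEEE Trans. Automat. Control} 48, 1684--1698.

Bian, S., Chen, L. and Latos, E. A. (2017). Global existence and asymptotic behavior of solutions to a nonlocal Fisher--KPP type problem. \emph{Nonlinear Anal.} 149, 165--176.

Chi, Z., Kong, F. and Wei, J. (2026). A complete classification of the one-dimensional nonlocal eigenvalue problem. arXiv:2611.23734.

Chiou, J.-G., Ramirez, S. A., Elston, T. C., Witelski, T. P., Schaeffer, D. G. and Lew, D. J. (2018). Principles that govern competition or co-existence in Rho-GTPase driven polarization. \emph{PLoS Comput. Biol.} 14, e1006095.

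Fiedler, B. and Pol\'a\v cik, P. (1990). Complicated dynamics of scalar reaction diffusion equations with a nonlocal term. \emph{Proc. Roy. Soc. Edinburgh A} 115, 167--192.

Friedman, A. and McLeod, B. (1985). Blow-up of positive solutions of semilinear heat equations. \emph{Indiana Univ. Math. J.} 34, 425--447.

Goryachev, A. B. and Pokhilko, A. V. (2008). Dynamics of Cdc42 network embodies a Turing-type mechanism of yeast cell polarity. \emph{FEBS Lett.} 582, 1437--1443.

Hess, P. and Pol\'a\v cik, P. (1994). Symmetry and convergence properties for non-negative solutions of nonautonomous reaction-diffusion problems. \emph{Proc. Roy. Soc. Edinburgh A} 124, 573--587.

Hu, B. and Yin, H.-M. (1995). Semilinear parabolic equations with prescribed energy. \emph{Rend. Circ. Mat. Palermo} 44, 479--505.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. \emph{Ann. Math. Statist.} 40, 633--643.

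Kavallaris, N. I. and Suzuki, T. (2017). On the dynamics of a non-local parabolic equation arising from the Gierer--Meinhardt system. \emph{Nonlinearity} 30, 1734--1761.

Kolmogorov, A. N., Petrovskii, I. G. and Piskunov, N. S. (1937). A study of the diffusion equation with increase in the amount of substance, and its application to a biological problem. \emph{Bull. Moscow Univ. Math. Mech.} 1(6), 1--25.

Latos, E., Morita, Y. and Suzuki, T. (2018). Global dynamics and spectrum comparison of a reaction-diffusion system with mass conservation. \emph{J. Dynam. Differential Equations} 30, 823--844.

Levine, H. A. (1973). Some nonexistence and instability theorems for solutions of formally parabolic equations of the form $Pu_t=-Au+\mathcal F(u)$. \emph{Arch. Rational Mech. Anal.} 51, 371--386.

Lions, J.-L. and Malgrange, B. (1960). Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques. \emph{Math. Scand.} 8, 277--286.

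Lou, Y. and Xin, M.-Z. (2026). Stability and instability of the unique positive steady state for a nonlocal population equation. arXiv:2610.02620.

Matano, H. (1978). Convergence of solutions of one-dimensional semilinear parabolic equations. \emph{J. Math. Kyoto Univ.} 18, 221--227.

Morita, Y. and Ogawa, T. (2010). Stability and bifurcation of nonconstant solutions to a reaction-diffusion system with conservation of mass. \emph{Nonlinearity} 23, 1387--1411.

Tian, C., Shi, Q., Cui, X., Guo, J., Yang, Z. and Shi, J. (2019). Spatiotemporal dynamics of a reaction-diffusion model of pollen tube tip growth. \emph{J. Math. Biol.} 79, 1319--1355.

Wei, J. (1999). On single interior spike solutions of the Gierer--Meinhardt system: uniqueness and spectrum estimates. \emph{European J. Appl. Math.} 10, 353--378.

Xiao, Z., Brunel, N., Yang, Z. and Cui, X. (2016). Constrained nonlinear and mixed effects differential equation models for dynamic cell polarity signaling. arXiv:1605.00185.

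Zelenyak, T. I. (1968). Stabilization of solutions of boundary value problems for a second order parabolic equation with one space variable. \emph{Differential Equations} 4, 17--22.

\endgroup
\end{document}
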